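# Comparing and Recovering Levels of Factors in Arbitrary Designs: A Gaussian Inequality on Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the levels of categorical predictors in a full rank Gaussian linear model with an arbitrary design. The main result is a comparison inequality for the Gaussian measure of Voronoi cells of lattices, which contains Šidák's inequality. It has two finite-sample consequences. First, Tukey–Kramer intervals for correlated estimates keep their nominal coverage after multiplication by $(1+\kappa)/(2\sqrt\kappa)$, where $\kappa$ is the ratio of the largest to the smallest standard error of a difference. This holds for every design, number of levels, confidence level and number of degrees of freedom. The correction is of second order in $\kappa-1$. We do not prove Tukey's conjecture that it can be omitted. Second, when the effects of levels lie on a known grid, the minimax probability of recovering all of them is a log-concave function of the information matrix. Hence orthogonal arrays and balanced incomplete block designs, when they exist, are optimal for this task at every noise level.

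## 1. Introduction

A decision to merge two levels of a factor usually rests on the estimated difference between them. In a balanced one-way layout the joint behaviour of these differences is described exactly by Tukey's studentized range. Covariates, incomplete blocks and further factors make the estimates correlated, and the exact description is lost.

The delete or merge regressors (DMR) algorithm of Maj-Kańska, Pokarowski and Prochenka (2015) works in this general setting. It clusters the levels of each factor by their pairwise squared t-statistics. With complete linkage, a group of levels is joined at the height of its largest squared t-statistic, which is the square of the Tukey–Kramer statistic of that group. The theory given for DMR is asymptotic. Later work on fusing levels, such as Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026), determines sufficient separations up to constants. We ask two questions about finite samples. What remains of Tukey's exact calibration in a general design? Which design gives the best chance of identifying the effects, and hence the partitions, exactly?

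The first question goes back to Tukey (1953) and Kramer (1957), who proposed keeping the studentized range quantile and giving each difference its own standard error. The generalized Tukey conjecture states that these intervals are always conservative. Hayter (1984) proved it for independent estimates and Brown (1984) for three correlated ones; see Hochberg and Tamhane (1987). We know of no proof for general covariance matrices and four or more levels. Recent numerical support is given by Ivanchenko and Yamnenko (2026). The standard guarantee for a general design comes from the inequality of Šidák (1967), as in Hochberg (1974). It treats all pairs as independent, so it is conservative even in the balanced case.

We show that Tukey's quantile is valid in every design if each standard error $d$ is replaced by $(d^2+s^2)/(2s)$, where $s>0$ is a constant common to the factor. With a suitable $s$ the intervals are exactly Tukey's in the balanced case and agree with the Tukey–Kramer intervals to first order in the imbalance. If the standard errors differ by at most 25%, the additional length is less than 0.63%.

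We answer the second question for effects on a known grid. The probability of exact recovery is then the Gaussian measure of a Voronoi cell. This quantity appears in integer least squares (Teunissen, 1999) and in the geometry of numbers (Regev and Stephens-Davidowitz, 2024). Related recovery problems on graphs are studied at the level of rates by Chen, Suh and Goldsmith (2016). Loyka, Kostina and Gagnon (2010) study convexity of error probabilities in a scalar signal-to-noise ratio, and Payaró and Palomar (2009) prove matrix concavity for mutual information. We prove that the recovery probability itself is log-concave in the information matrix. The averaging argument of Kiefer (1975) then identifies optimal designs.

Notation is set up in Section 2 and the intervals are described in Section 3. Section 4 states the inequality and its consequences, and Section 5 discusses their limits. Proofs are collected in the Appendix.

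## 2. Linear models and Voronoi cells

### 2.1. Definitions

Consider the model
$$
y=\mathbf 1\beta^*_{00}+X_0\beta^*_0+X_1\beta^*_1+\dots+X_l\beta^*_l+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n), \tag{1}
$$
whose fixed model matrix has full column rank $p<n$. The matrix $X_0$ contains continuous regressors or block indicators. For $k\ge1$ the matrix $X_k$ codes a factor with $p_k\ge2$ levels, and $\beta^*_{1k}=0$ for its reference level. Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2$ the usual variance estimator on $\nu=n-p$ degrees of freedom.

For simultaneous comparisons, a column of $X_0$ may be treated as having two levels, with coefficients $0$ and its slope. We use the word *term* for a factor or such a column, and index terms by $k$. Every deletion or merger considered by DMR then equates two levels of one term. Put
$$
d_{ijk}^2=\sigma^{-2}\operatorname{Var}(\hat\beta_{ik}-\hat\beta_{jk}),\qquad
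\kappa_k=\frac{\max_{i\ne j}d_{ijk}}{\min_{i\ne j}d_{ijk}},\qquad
\lambda_k=\frac{1+\kappa_k}{2\sqrt{\kappa_k}} .
$$
These numbers depend only on the design, and $1\le\lambda_k\le1+(\kappa_k-1)^2/8$.

Let $F_m$ be the distribution function of the range of $m$ independent standard normal variables. Tukey's quantile $q_{m,\nu}(\alpha)$ is the solution of $\mathbb E\,F_m(q\hat\sigma/\sigma)=1-\alpha$.

**Example 1.** Four levels are compared in twelve blocks of size two. The pairs $\{1,2\}$ and $\{3,4\}$ occur three times each, $\{1,3\}$ and $\{2,4\}$ twice each, and $\{1,4\}$ and $\{2,3\}$ once each. Then $n=24$ and $\nu=9$. The information matrix has nonzero eigenvalues $3,4,5$, and
$$
d_{12}^2=d_{34}^2=\tfrac9{20},\qquad d_{13}^2=d_{24}^2=\tfrac8{15},\qquad d_{14}^2=d_{23}^2=\tfrac7{12}.
$$
These variances are not of the form $a_i+a_j$, so Hayter's theorem does not apply.

### 2.2. Voronoi cells and their Gaussian measure

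For a symmetric $g\times g$ matrix $Q$ write $Q[v]=v^TQv$. If $Q$ is positive definite, let
$$
\mathcal C(Q)=\{x\in\mathbb R^g:\ v^Tx\le Q[v]/2\ \text{ for all }v\in\mathbb Z^g\}.
$$
This compact convex set is the image under $Q$ of the Voronoi cell of $\mathbb Z^g$ in the norm $Q[\cdot]^{1/2}$. For positive definite $\Gamma$ define
$$
\Psi(\Gamma)=\mathbb P\big(\zeta\in\mathcal C(\Gamma)\big),\qquad \zeta\sim\mathcal N(0,\Gamma). \tag{2}
$$
Equivalently, $\Psi(\Gamma)$ is the standard Gaussian measure of the Voronoi cell of a lattice with Gram matrix $\Gamma$. It does not depend on the basis: $\Psi(U^T\Gamma U)=\Psi(\Gamma)$ for integer matrices $U$ with determinant $\pm1$.

## 3. Corrected Tukey–Kramer intervals

The intervals use the same single fit as DMR and cost $O(np^2)$ operations.

> **Algorithm 1** (intervals for term $k$)
>
> **Input:** the response, the model matrix and $\alpha$.
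>
> 1. Fit the full model and compute $\hat\beta$, $\hat\sigma$ and all $d_{ijk}$.
> 2. Choose $s_k>0$ without using $y$. The default is the geometric mean of the smallest and the largest $d_{ijk}$, $i\ne j$.
> 3. Put $\tilde d_{ijk}=(d_{ijk}^2+s_k^2)/(2s_k)$.
>
> **Output:** the intervals $\hat\beta_{ik}-\hat\beta_{jk}\pm q_{p_k,\nu}(\alpha)\,\hat\sigma\,\tilde d_{ijk}/\sqrt2$.

The Tukey–Kramer intervals have $d_{ijk}$ in place of $\tilde d_{ijk}$. With the default $s_k$ the ratio $d_{ijk}/s_k$ lies in $[\kappa_k^{-1/2},\kappa_k^{1/2}]$, so
$$
d_{ijk}\le\tilde d_{ijk}\le\lambda_kd_{ijk}. \tag{3}
$$

*Table 1. The largest correction.*

| $\kappa$ | 1 | 1.1 | 1.25 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| $\lambda$ | 1 | 1.0011 | 1.0062 | 1.0206 | 1.0607 | 1.1547 |

**Example 1 continued.** Here $\kappa\approx1.139$. The three standard errors are multiplied by $1.0021$, $1.0002$ and $1.0021$.

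## 4. Finite-sample properties

### 4.1. The comparison inequality

**Theorem 1.** *Let $\Gamma$ be a positive definite and $\Sigma$ a positive semidefinite $g\times g$ matrix, and let $\xi\sim\mathcal N(0,\Sigma)$. Then*
$$
\mathbb P\Big(v^T\xi\le\frac{\Sigma[v]+\Gamma[v]}4\ \text{ for all }v\in\mathbb Z^g\Big)\ \ge\ \Psi(\Gamma). \tag{4}
$$
*Equality holds for $\Sigma=\Gamma$.*

No ordering between $\Sigma$ and $\Gamma$ is assumed. To obtain Šidák's inequality, let $t_1,\dots,t_g$ be jointly Gaussian with mean zero and variance one. Take $\xi_i=2c_it_i$ and $\Gamma=\operatorname{diag}(4c_i^2)$, and keep only the vectors $v=\pm e_i$. Then (4) gives
$$
\mathbb P(|t_i|\le c_i\text{ for all }i)\ge\prod_i(2\Phi(c_i)-1).
$$
Pairwise comparisons correspond to the lattice of integer contrasts, and exact recovery to its dual.

### 4.2. Coverage

For a contrast $v\in\mathbb R^{p_k}$ put $d_{vk}^2=\sigma^{-2}\operatorname{Var}(\sum_iv_i\hat\beta_{ik})$.

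**Theorem 2.** *Assume model (1). Fix a set $K$ of terms and constants $q_k,s_k>0$ for $k\in K$. With probability at least $\mathbb E\prod_{k\in K}F_{p_k}(q_k\hat\sigma/\sigma)$, the inequalities*
$$
\Big|\sum_iv_i(\hat\beta_{ik}-\beta^*_{ik})\Big|\le\frac{q_k\hat\sigma}{\sqrt2}\cdot\frac{d_{vk}^2+s_k^2\|v\|^2/2}{2s_k} \tag{5}
$$
*hold for all $k\in K$ and all $v\in\mathbb Z^{p_k}$ with $\sum_iv_i=0$. If $q_k=q_{p_k,\nu}(\alpha_k)$, this probability is at least $\prod_{k\in K}(1-\alpha_k)$.*

Taking $v=e_i-e_j$ gives the following.

**Corollary 1.** *In model (1), for every term $k$ and every $\alpha\in(0,1)$:*

*(a) The intervals of Algorithm 1 have simultaneous coverage at least $1-\alpha$.*

*(b) The same holds for the Tukey–Kramer intervals lengthened by the factor $\lambda_k$.*

*(c) The uncorrected Tukey–Kramer intervals have coverage at least $\mathbb E\,F_{p_k}\big(q_{p_k,\nu}(\alpha)\hat\sigma/(\lambda_k\sigma)\big)$.*

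If all $d_{ijk}$ equal $s_k$, the intervals in (a) are Tukey's and their coverage is exactly $1-\alpha$. The quantile therefore cannot be lowered.

Theorem 2 also bounds the probability that DMR visits the true model $T$. Suppose that at least one difference is nonzero, and let $\Delta$ be the smallest nonzero value of $(\beta^*_{ik}-\beta^*_{jk})^2/d_{ijk}^2$ over all terms. This is the separation parameter of Maj-Kańska et al. (2015).

**Corollary 2.** *In model (1), the nested family built by DMR with complete linkage contains $T$ with probability at least*
$$
\prod_kF_{p_k}\Big(\frac{\sqrt{\Delta/2}}{\lambda_k\sigma}\Big),
$$
*where the product is over all terms.*

### 4.3. Exact recovery and optimal designs

Theorem 1 says that $\Psi(\Gamma)$ is the minimum of the left side of (4) over $\Sigma$. This representation gives concavity.

**Theorem 3.** *On the cone of positive definite matrices, $\Psi$ is nondecreasing in the Loewner order, and $\Phi^{-1}\circ\Psi$ and $\log\Psi$ are concave.*

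From now on $k=1,\dots,l$ indexes only the factors. Assume that
$$
\beta^*_k\in\delta_k\mathbb Z^{p_k-1},\qquad k=1,\dots,l, \tag{6}
$$
where the steps $\delta_k>0$ are known. The coefficients $\beta^*_{00}$ and $\beta^*_0$ are unrestricted. *Exact recovery* means estimating $\beta_1^*,\dots,\beta_l^*$ without error, which identifies in particular the partition of every factor. Let $P_{\rm rec}$ be the supremum, over all estimators, of the smallest probability of exact recovery under (6).

Let $N_k$ be the $n\times p_k$ matrix of indicators of all levels of factor $k$, and let $H$ project onto the columns of $[\mathbf 1,X_0]$. Put
$$
C_{kk'}=N_k^T(I-H)N_{k'},\qquad r_k=\frac{\operatorname{tr}C_{kk}}{p_k-1}.
$$
For independent standard normal $Z_1,\dots,Z_m$ define the increasing function
$$
G_m(a)=\mathbb P\Big(\sum_{i\in A}(Z_i-\bar Z)\le\frac{a\,|A|(m-|A|)}{2m}\ \text{ for all }A\subseteq\{1,\dots,m\}\Big).
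$$

**Theorem 4.** *Assume (1) and (6), and let $M=(I-H)[\delta_1X_1,\dots,\delta_lX_l]$.*

*(a) $P_{\rm rec}=\Psi(M^TM/\sigma^2)$, and least squares over the grid attains this value at every parameter.*

*(b) For every design,*
$$
P_{\rm rec}\le\prod_{k=1}^lG_{p_k}\big(\delta_k\sqrt{r_k}/\sigma\big). \tag{7}
$$
*Equality holds if $C_{kk}=r_k(I-\mathbf 1\mathbf 1^T/p_k)$ for all $k$ and $C_{kk'}=0$ for $k\ne k'$.*

Part (a) is a minimax version of the known optimality of integer least squares (Teunissen, 1999). The new statement is (b).

**Corollary 3.** *Under (1) and (6), the following hold for all $\delta_k$ and $\sigma$.*

*(a) An orthogonal array of strength two without covariates maximizes $P_{\rm rec}$ among full rank designs with the same $n,p_1,\dots,p_l$. For one factor this means equal replication.*

*(b) A balanced incomplete block design maximizes $P_{\rm rec}$ among connected block designs with the same numbers of levels, blocks and observations.*

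**Example 1 continued.** Here $r=4$, so $P_{\rm rec}\le G_4(2\delta/\sigma)$. The design that uses each of the six pairs twice has the same size and attains this bound.

## 5. Discussion

Both applications come from one geometric fact: every facet of the Voronoi cell of a lattice has a centre of symmetry. Anderson's inequality on each facet then fixes the sign of the derivative of the Gaussian measure along a suitable path of covariance matrices.

The generalized Tukey conjecture asserts Corollary 1(b) with $\lambda_k=1$, and we have not proved it. It would follow if the bound $(\Sigma[v]+\Gamma[v])/4$ in (4) could be replaced by $\sqrt{\Sigma[v]\Gamma[v]}/2$. The resulting set need not be a Voronoi cell, so our argument does not cover it.

The correction is useful for moderate imbalance. For ten levels, known variance and $\alpha=0.05$, Šidák's critical value exceeds Tukey's by about 2.8%. Algorithm 1 then gives shorter intervals for all pairs when $\kappa$ is below about $1.6$. For large $\kappa$ Šidák's intervals are preferable. The choice depends only on the design, so it does not affect coverage.

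Theorem 4 needs the grid assumption. It makes no claim about recovering only the partition when the distinct effects are arbitrary separated numbers. It also makes no claim about computation, since least squares over a grid is a closest vector problem.

## Appendix A. Proof of Theorem 1

Jogdeo (1970) proved Šidák's inequality by differentiating in the covariance and applying the inequality of Anderson (1955). We follow this scheme. Indicators are smoothed by an exponential sum, as in Chatterjee (2005), with an exponent of the kind used by Arimoto (1973). The central symmetry of Voronoi facets is classical and goes back to Minkowski. Lemma 2 gives a smooth version of it.

### A.1. Two lemmas

The first lemma is a differential form of Anderson's inequality. We use the theorem of Prékopa (1973) that a marginal of a log-concave function is log-concave.

**Lemma 1.** *Let $h:\mathbb R^g\to[0,1]$ be log-concave with $h(2z-x)=h(x)$. Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite. Then for every $m\in\mathbb R^g$,*
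$$
\int h(x)\,(z-m)^T\Sigma^{-1}(x-m)\,\varphi(x-m)\,dx\ge0 .
$$

*Proof.* The function $J(u)=\int h(x)\varphi(x-u)\,dx$ is smooth and log-concave, and $J(2z-m)=J(m)$. Hence $J\ge J(m)$ on the segment from $m$ to $2z-m$. The integral in the statement is the derivative of $J$ at $m$ in the direction $z-m$. ∎

For a positive definite $Q$, a number $\tau>1$ and $v\in\mathbb Z^g$, define
$$
\ell_v(x)=v^Tx-\tfrac12Q[v],\qquad S=\sum_{u\in\mathbb Z^g}e^{\tau\ell_u},\qquad \pi_v=\frac{e^{\tau\ell_v}}S,\qquad w_Q=S^{-(1-1/\tau)} .
$$
The series and its derivatives converge locally uniformly in $(x,Q)$. Since $\ell_0=0$, we have $S\ge1$ and $0<w_Q\le1$.

**Lemma 2.**

*(a) We have $w_Q\pi_v=e^{\ell_v/2}h_v$, where $h_v$ is log-concave, takes values in $[0,1]$ and satisfies $h_v(Qv-x)=h_v(x)$.*

*(b) If $Q\succeq\eta I$ with $\eta>0$, then $\sum_v\pi_v(x)\|v\|^2\le16\|x\|^2/\eta^2+c$, where $c$ depends only on $g$ and $\eta$.*

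*(c) As $\tau\to\infty$, $w_Q$ tends to the indicator of $\mathcal C(Q)$ at every point outside the boundary of $\mathcal C(Q)$.*

*Proof.* (a) Put
$$
h_v=(\pi_0\pi_v)^{1-1/(2\tau)}=e^{(\tau-1/2)\ell_v}\,S^{-(2-1/\tau)} .
$$
Then $0<h_v\le1$ and $w_Q\pi_v=e^{\ell_v/2}h_v$. The function $h_v$ is log-concave because $\ell_v$ is affine and $\log S$ is convex.

Expanding the quadratic form gives
$$
\ell_u(Qv-x)=\ell_{v-u}(x)-\ell_v(x).
$$
In particular $\ell_v(Qv-x)=-\ell_v(x)$. The map $u\mapsto v-u$ permutes $\mathbb Z^g$, so $S(Qv-x)=e^{-\tau\ell_v(x)}S(x)$. Therefore $\pi_0\pi_v=e^{\tau\ell_v}/S^2$ is invariant under $x\mapsto Qv-x$.

(b) If $\|v\|>4\|x\|/\eta$, then $\ell_v\le-\eta\|v\|^2/4$, so $\pi_v\le e^{-\eta\|v\|^2/4}$. These vectors contribute at most $c=\sum_v\|v\|^2e^{-\eta\|v\|^2/4}$. The others contribute at most $16\|x\|^2/\eta^2$, because $\sum_v\pi_v=1$.

(c) In the interior of $\mathcal C(Q)$ we have $\ell_v<0$ for all $v\ne0$, so $S\to1$ by dominated convergence. Outside $\mathcal C(Q)$ some $\ell_v$ is positive, and $w_Q\le e^{-(\tau-1)\ell_v}\to0$. ∎

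### A.2. Interpolation

*Proof of Theorem 1.* Suppose first that $\Sigma$ is positive definite, and fix $\tau>1$. For $t\ge0$ let
$$
\Sigma_t=e^{-t}\Sigma+(1-e^{-t})\Gamma,\qquad Q_t=\tfrac12(\Sigma_t+\Gamma),\qquad D_t=Q_t-\Sigma_t .
$$
Then $\dot\Sigma_t=2D_t$ and $\dot Q_t=D_t$. Let $\varphi_t$ be the density of $\mathcal N(0,\Sigma_t)$, write $w_t=w_{Q_t}$, and put
$$
f(t)=\int w_t(x)\varphi_t(x)\,dx .
$$
We show that $f$ is nonincreasing. Below, $\ell_v$, $\pi_v$ and $h_v$ are formed with $Q_t$.

Direct differentiation gives
$$
\nabla w_t=-(\tau-1)\,w_t\sum_v\pi_v\,v,\qquad
\partial_tw_t=\frac{\tau-1}2\,w_t\sum_v\pi_v\,D_t[v].
$$
The Gaussian density satisfies $\partial_t\varphi_t=\operatorname{div}(D_t\nabla\varphi_t)$ and $\nabla\varphi_t=-\Sigma_t^{-1}x\,\varphi_t$.

The eigenvalues of $\Sigma_t$ and $Q_t$ stay in a compact subset of $(0,\infty)$. By Lemma 2(b), both series above are absolutely bounded by a polynomial in $\|x\|$, uniformly in $t$. We may therefore differentiate under the integral, integrate by parts, and exchange the sum and the integral. This yields
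$$
f'(t)=(\tau-1)\sum_v\int w_t\pi_v\Big(\tfrac12D_t[v]-v^TD_t\Sigma_t^{-1}x\Big)\varphi_t(x)\,dx . \tag{8}
$$

Fix $v$ and put $z_v=Q_tv/2$ and $m_v=\Sigma_tv/2$. Since $D_tv=2(z_v-m_v)$,
$$
\tfrac12D_t[v]-v^TD_t\Sigma_t^{-1}x=-2(z_v-m_v)^T\Sigma_t^{-1}(x-m_v).
$$
Completing the square gives
$$
e^{\ell_v(x)/2}\varphi_t(x)=b_v\,\varphi_t(x-m_v),\qquad b_v=\exp\big(\Sigma_t[v]/8-Q_t[v]/4\big)>0 .
$$
By Lemma 2(a), formula (8) becomes
$$
f'(t)=-2(\tau-1)\sum_vb_v\int h_v(x)\,(z_v-m_v)^T\Sigma_t^{-1}(x-m_v)\,\varphi_t(x-m_v)\,dx .
$$
Each $h_v$ is log-concave and symmetric about $z_v$. By Lemma 1 every integral is nonnegative, so $f'(t)\le0$.

As $t\to\infty$, both $\Sigma_t$ and $Q_t$ tend to $\Gamma$. By dominated convergence,
$$
\mathbb E\,w_{(\Sigma+\Gamma)/2}(\xi)=f(0)\ge\lim_{t\to\infty}f(t)=\mathbb E\,w_\Gamma(\zeta),\qquad\zeta\sim\mathcal N(0,\Gamma).
$$
Now let $\tau\to\infty$. The boundary of a convex set has Lebesgue measure zero, so Lemma 2(c) and bounded convergence give (4).

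If $\Sigma$ is singular, apply (4) to $\xi_j=\xi+j^{-1/2}\xi'$, where $\xi'$ is an independent standard normal vector. With probability at least $\Psi(\Gamma)$ the corresponding events occur for infinitely many $j$. On that event each inequality in (4) passes to the limit.

The case of equality is the definition (2). ∎

## Appendix B. Proofs for Section 4.2

*Proof of Theorem 2.* The estimators $\hat\beta$ and $\hat\sigma$ are independent. Condition on $\hat\sigma$ and put $a_k=q_k\hat\sigma/\sigma$.

An integer contrast $v_k\in\mathbb Z^{p_k}$ is determined by its coordinates $2,\dots,p_k$, which are arbitrary integers. We may thus identify the families $v=(v_k)_{k\in K}$ with $\mathbb Z^g$, where $g=\sum_{k\in K}(p_k-1)$. Let $Z_{ik}$ be independent standard normal variables. For $i\ge2$ define
$$
\xi_{ik}=\frac{\sqrt2\,a_k}{s_k\sigma}(\hat\beta_{ik}-\beta^*_{ik}),\qquad \zeta_{ik}=a_k(Z_{ik}-Z_{1k}).
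$$
Let $\Sigma$ and $\Gamma$ be the covariance matrices of $\xi$ and $\zeta$. Then $\Gamma[v]=\sum_ka_k^2\|v_k\|^2$, where the norm includes all $p_k$ coordinates. In particular $\Gamma$ is positive definite.

Suppose that the range of $Z_{1k},\dots,Z_{p_kk}$ is at most $a_k$ for every $k$. Subtracting the midrange and using integrality gives
$$
\sum_iv_{ik}Z_{ik}\le\frac{a_k}2\sum_i|v_{ik}|\le\frac{a_k}2\|v_k\|^2 .
$$
Hence $v^T\zeta\le\Gamma[v]/2$ for all $v$, and so $\Psi(\Gamma)\ge\prod_kF_{p_k}(a_k)$.

If $v$ is supported on term $k$, then $\Sigma[v]=2a_k^2d_{vk}^2/s_k^2$. The inequalities in (4) for $v$ and $-v$ read
$$
\frac{\sqrt2\,a_k}{s_k\sigma}\Big|\sum_iv_i(\hat\beta_{ik}-\beta^*_{ik})\Big|\le\frac{a_k^2}4\Big(\frac{2d_{vk}^2}{s_k^2}+\|v\|^2\Big),
$$
which is (5). Theorem 1 and integration over $\hat\sigma$ prove the first assertion.

The functions $F_{p_k}(q_k\hat\sigma/\sigma)$ are nonnegative and increasing in $\hat\sigma$. By Chebyshev's association inequality, the expectation of their product is at least the product of their expectations. This proves the second assertion. ∎

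*Proof of Corollary 1.* Part (a) is Theorem 2 with $K=\{k\}$, and (b) follows from (3). For (c), apply Theorem 2 with $q_k=q_{p_k,\nu}(\alpha)/\lambda_k$ and use (3) again. ∎

*Proof of Corollary 2.* The proof of Theorem 2 applies equally to constants $a_k$. Take $a_k=\sqrt{\Delta/2}/(\lambda_k\sigma)$ and the default $s_k$. By (3), with at least the stated probability,
$$
|(\hat\beta_{ik}-\hat\beta_{jk})-(\beta^*_{ik}-\beta^*_{jk})|<d_{ijk}\sqrt\Delta/2
$$
for all pairs, since equality has probability zero.

On this event the squared t-statistic is below $\Delta/(4\hat\sigma^2)$ for equal levels and above it for unequal levels. Complete linkage therefore forms all true groups below this height and makes every other merger above it. DMR imposes constraints in order of height, so its nested family contains $T$. ∎

## Appendix C. Proofs for Section 4.3

We use the inequality of Ehrhard (1983). For a nondegenerate Gaussian measure $\mu$, convex bodies $A,B$ and $\theta\in[0,1]$,
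$$
\Phi^{-1}\mu\big(\theta A+(1-\theta)B\big)\ge\theta\,\Phi^{-1}\mu(A)+(1-\theta)\,\Phi^{-1}\mu(B).
$$

*Proof of Theorem 3.* Let $\Gamma=\theta\Gamma_1+(1-\theta)\Gamma_2$ and $\mu=\mathcal N(0,\Gamma)$, and put $A_i=\mathcal C((\Gamma+\Gamma_i)/2)$. Theorem 1 with $\Sigma=\Gamma$ gives $\mu(A_i)\ge\Psi(\Gamma_i)$. Adding the defining inequalities shows that
$$
\theta A_1+(1-\theta)A_2\subseteq\mathcal C(\Gamma).
$$
Ehrhard's inequality now gives concavity of $\Phi^{-1}\circ\Psi$. Since $\log\Phi$ is increasing and concave, $\log\Psi$ is concave too.

If $\Gamma_1\preceq\Gamma_2$, then $\mathcal C((\Gamma_1+\Gamma_2)/2)\subseteq\mathcal C(\Gamma_2)$. Theorem 1 with $\Sigma=\Gamma_2$ and $\Gamma=\Gamma_1$ gives $\Psi(\Gamma_1)\le\Psi(\Gamma_2)$. ∎

*Proof of Theorem 4(a).* Put $g=\sum_{k=1}^l(p_k-1)$ and $\Gamma=M^TM/\sigma^2$. This matrix is positive definite by the full rank assumption. Let $\zeta=M^T\varepsilon/\sigma^2$, so that $\zeta\sim\mathcal N(0,\Gamma)$.

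Minimize the residual sum of squares over the unrestricted coefficients. Moving the remaining coefficients from their true values by $v\in\mathbb Z^g$ grid steps then changes it by $\sigma^2(\Gamma[v]-2v^T\zeta)$. Ties have probability zero. Hence least squares over the grid succeeds with probability $\Psi(\Gamma)$.

For the converse, index the grid by $u\in\mathbb Z^g$ and choose the unrestricted coefficients so that $\mathbb Ey=Mu$. Let $B_N=\{u:\|u\|_\infty\le N\}$. Under the uniform prior on $B_N$, the probability of success is maximized by choosing the nearest of the points $Mu$, $u\in B_N$. For $u\in B_{N-R}$ this rule succeeds with probability at most
$$
\Psi_R=\mathbb P\big(v^T\zeta\le\Gamma[v]/2\text{ for all }v\in B_R\big).
$$
Thus $P_{\rm rec}\le\Psi_R+1-|B_{N-R}|/|B_N|$. Let $N\to\infty$ and then $R\to\infty$. ∎

*Proof of Theorem 4(b).* Identify $\mathbb Z^g$ with $\bigoplus_k\mathbb Z^{p_k}/\mathbb Z\mathbf 1$. All blocks $C_{kk'}$ have zero row and column sums, and
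$$
\Gamma[v]=\sigma^{-2}\sum_{k,k'}\delta_k\delta_{k'}\,v_k^TC_{kk'}v_{k'} .
$$
Permuting the levels of each factor is an automorphism of this lattice, so it preserves $\Psi$. Average $\Gamma$ over all such permutations. The off-diagonal blocks vanish, and $C_{kk}$ becomes $r_k\Pi_k$, where $\Pi_k=I-\mathbf 1\mathbf 1^T/p_k$. The average is therefore
$$
\bar\Gamma[v]=\sum_ka_k^2\,\Pi_k[v_k],\qquad a_k=\delta_k\sqrt{r_k}/\sigma .
$$
Theorem 3 gives $\Psi(\Gamma)\le\Psi(\bar\Gamma)$. Under the stated conditions for equality, $\Gamma=\bar\Gamma$.

It remains to compute $\Psi(\bar\Gamma)$. The cell of a block diagonal matrix is a product of cells, so $\Psi(\bar\Gamma)$ is a product over the factors. Dropping the index $k$, a factor with $m$ levels contributes the probability that
$$
v^T\Pi Z\le\tfrac a2\,\Pi[v]\quad\text{for all }v\in\mathbb Z^m,\qquad Z\sim\mathcal N(0,I_m). \tag{9}
$$
For indicator vectors $v=\mathbf 1_A$ these are the inequalities defining $G_m(a)$.

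Every integer vector is a constant vector plus a sum $\sum_j\mathbf 1_{A_j}$ of indicators of nested sets. For $A\subseteq B$ we have $\mathbf 1_A^T\Pi\mathbf 1_B=|A|(m-|B|)/m\ge0$. Hence $\Pi[v]\ge\sum_j\Pi[\mathbf 1_{A_j}]$, and the inequalities for indicators imply all of (9). Thus $\Psi(\bar\Gamma)=\prod_kG_{p_k}(a_k)$. ∎

*Proof of Corollary 3.* (a) Let $n_i$ be the number of observations at level $i$ of factor $k$. Since the range of $H$ contains $\mathbf 1$,
$$
\operatorname{tr}C_{kk}\le\sum_i(n_i-n_i^2/n)\le n(1-1/p_k).
$$
Thus $r_k\le n/p_k$. An orthogonal array has $C_{kk}=(n/p_k)\Pi_k$ and $C_{kk'}=0$ for $k\ne k'$, so it attains the largest possible right side of (7).

(b) Suppose there are $b$ blocks, and block $j$ has size $m_j$ and contains level $i$ exactly $n_{ij}$ times. Then
$$
\operatorname{tr}C_{11}=n-\sum_j\sum_in_{ij}^2/m_j\le n-b,
$$
with equality when all $n_{ij}\in\{0,1\}$. A balanced incomplete block design attains this trace and has $C_{11}=r_1\Pi_1$. It therefore attains the largest possible right side of (7). ∎
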